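\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Ren}{\mathcal R}
\newcommand{\Ex}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\rem}[1]{\par\medskip\noindent\textbf{\textit{Remark #1:}}}
\newcommand{\pf}[1]{\par\bigskip\noindent{\bf Proof of #1}:\par\smallskip}

\begin{document}

\title{\bf Which records does a noisy renewable classifier protect?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The private renewable classifier of Guo et al.\ (2025) takes one noisy Newton step per batch and keeps the exact Hessian of every record in a running sum. We ask how well the classifier obtained after $B$ batches hides a record from batch $k$. For small regularization, we prove that the worst-case total variation distance between neighboring outputs has exact order $k^{-1/2}$, uniformly in $B\ge k$. Thus the newest records are the best protected, and further training does not improve the order of protection of an old record. This reverses the ordering familiar from privacy amplification by iteration. The stored Hessian is responsible: with a strongly convex penalty, deleting it gives the bound $B^{-1/2}$ for every record. Without noise, one label can move the renewable estimator by a constant after arbitrarily many observations. Our upper bounds hold in R\'enyi divergence for general single-index losses. When the penalty gradient is clipped, they give a finite, dimension-free privacy budget for the whole infinite sequence of iterates, although no Hessian is perturbed.
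\end{abstract}

\noindent{\it Keywords:} Renewable estimation; Distance-weighted discriminant; Privacy amplification; Algorithmic stability; Streaming data.

\section{Introduction}

When clients produce data continuously, a server cannot refit its model on all past observations. Renewable estimation (Luo and Song, 2020) replaces the past by the current estimate and a sum of Hessian matrices. Closely related Newton recursions were analyzed for independent and identically distributed data by Bercu et al.\ (2020) and de Vilmarest and Wintenberger (2021). Guo et al.\ (2025) applied the idea to federated classification with the distance-weighted discriminant (DWD) loss. They obtained a private version by perturbing the objective of each update, following Chaudhuri et al.\ (2011) and Kifer et al.\ (2012).

Their privacy theorem concerns one update and a record in the batch used for that update. Over a long stream, two further effects compete. The record's Hessian enters every later update, so the record is used indefinitely. On the other hand, the final classifier contains the noise of every batch, which might hide the record much better than one noise vector does.

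The second effect has been studied for gradient methods. Feldman et al.\ (2018) showed that, after $B$ noisy steps of constant size on smooth convex losses, the R\'enyi privacy loss of the $k$th record is $O\{1/(B-k+1)\}$. Ye and Shokri (2022), Altschuler and Talwar (2022) and Bok et al.\ (2024) treated repeated passes, and Kong and Ribero (2024) allowed weakly convex losses. The fixed-order bounds of Feldman et al.\ and Bok et al.\ give the last batch only the protection of its own noise vector. Annamalai (2024) constructed a nonconvex loss for which hiding the iterates gives no gain. Watkins and Arora (2026) analyzed gradient descent on an objective that is perturbed once. These results do not cover a preconditioner that accumulates raw data.

Private Newton methods usually pay separately for curvature. Avella-Medina et al.\ (2023) perturbed the Hessian, and Ganesh et al.\ (2023) added a second noise vector to the Newton direction. Both use composition over iterations. Stewart (2026) examined unlearning for the online Newton step experimentally. We know of no earlier privacy amplification theorem, or matching lower bound, for a Newton recursion with an unperturbed cumulative Hessian.

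This article determines how the two effects combine. Its contributions are as follows.
\begin{itemize}
\item We show that the noiseless renewable estimator can have sensitivity bounded away from zero, even with a strongly convex penalty (Theorem 1). For the penalized minimizer and for gradient steps, the sensitivity is inversely proportional to the sample size (Bousquet and Elisseeff, 2002; Hardt et al., 2016).
\item We bound the privacy loss of releasing all iterates outside a window around a record (Theorem 2). Noise drawn before the record arrives helps as much as noise drawn afterwards. With a clipped penalty gradient, this gives a finite lifetime budget. It also reduces the total noise variance needed for one release from order $B$ to order $\log^3B$ (Corollary 1).
\item For small regularization, we prove that the worst-case exposure of a record in batch $k$ has exact order $k^{-1/2}$ for every $B\ge k$ (Theorem 3). For gradient steps with a strongly convex penalty it is $O(B^{-1/2})$ (Proposition 1).
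\end{itemize}

\section{Preliminary and problem setup}

\subsection{Distance-weighted discriminant}

DWD is due to Marron et al.\ (2007). For $q>0$ and $u_0=q/(q+1)$, the generalized loss $V_q$ of Wang and Zou (2018) is convex, with
\[
V_q'(u)=-1\quad(u\le u_0),\qquad V_q'(u)=-(u_0/u)^{q+1}\quad(u>u_0).
\]
Its second derivative jumps at $u_0$. For a fixed $\varepsilon>0$, Guo et al.\ (2025) use the continuous function $\tilde V_q''$ that equals $V_q''$ outside $(u_0-\varepsilon,u_0+\varepsilon)$ and is linear inside. This function is nonnegative, bounded and Lipschitz.

An observation with features $x$ and label $y\in\{-1,1\}$ enters through the \emph{record} $z=y(1,x^T)^T\in\mathbb R^d$. We assume $\|z\|\le C_2$, where $C_2\ge1$. The penalized loss of a record is $V_q(z^T\theta)+\lambda\theta^TW\theta/2$ with $\lambda>0$. We allow both $W=\mathrm{diag}(0,1,\dots,1)$, as in Guo et al., and $W=I$, which makes the loss strongly convex.

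\subsection{Notation and problem setup}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$.

A stream $D$ is a fixed sequence of batches. Batch $b$ consists of $n$ records $z_{b1},\dots,z_{bn}$, divided among the clients in any way. The server forms
\[
g_b(\theta)=\sum_{i=1}^n\phi(z_{bi}^T\theta)z_{bi}+n\,r(\theta),\qquad
H_b(\theta)=\sum_{i=1}^nh(z_{bi}^T\theta)z_{bi}z_{bi}^T,
\]
where $r$ is the penalty gradient. From a fixed $\theta_0$ it computes
\begin{equation}\label{rec}
A_b=a_bI+\sum_{j=1}^bH_j(\theta_{j-1}),\qquad
\theta_b=\theta_{b-1}-A_b^{-1}\{g_b(\theta_{b-1})+\xi_b\},
\end{equation}
with deterministic $a_b>0$ and independent $\xi_b\sim\mathcal N(0,\tau_b^2I)$. We name three cases.
\begin{itemize}
\item \emph{OnWDP} is Algorithm 2 of Guo et al.\ with Gaussian noise of a fixed level:
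\[
\phi=V_q',\quad h=\tilde V_q'',\quad a_b=\rho+\lambda nb,\quad r(\theta)=(\lambda W+\rho I/n)\theta,\quad\tau_b=\tau>0,
\]
where $\rho\ge0$.
\item \emph{OnWP} is their Algorithm 1, obtained by setting $\rho=\tau=0$.
\item The \emph{gradient version} is OnWDP with $W=I$, $\rho=0$ and $h$ replaced by zero. It has the usual step size for strongly convex losses.
\end{itemize}

Two streams $D,D'$ are \emph{$k$-neighbors} if they differ in one record of batch $k$. A prime on an iterate, on $g_b$ or on $H_b$ refers to $D'$. We study the \emph{exposure}
\[
\Ex(k,B)=\sup_{k\text{-neighbors }D,D'}\ \sup_{S\text{ Borel}}\ |\Pr(\theta_B\in S)-\Pr(\theta_B'\in S)|.
\]
An $(\epsilon,\delta)$-differential privacy guarantee for batch $k$ implies $\Ex(k,B)\le e^\epsilon-1+\delta$. Lower bounds on the exposure therefore limit every such guarantee.

\section{Online federated learning without noise}

Our lower bounds use the following condition on the batch size and the smoothing width.

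\smallskip
\textit{Condition 1}. $n\ge3$ and $\varepsilon<u_0(2^{1/(q+1)}-1)$.
\smallskip

The next theorem shows that the influence of one record on OnWP need not vanish as data accumulate.

\begin{theorem}
Under Condition 1 there is $\lambda_0>0$, depending only on $q,n,\varepsilon$, with the following property. For $0<\lambda<\lambda_0$, either choice of $W$ and any $\theta_0$, there are $c>0$ and arbitrarily large $B$ for which two streams differing in one label give OnWP estimates with
\[
\|\theta_B-\theta_B'\|\ge c .
\]
\end{theorem}

\rem{1} When $W=I$, the penalized minimizer on the same data moves by at most $2C_2/(\lambda nB)$ (Chaudhuri et al., 2011). Noise calibrated to that quantity therefore cannot privatize the output of OnWP. The streams in the proof alternate runs of positive and negative labels, with geometrically increasing lengths. A change in the estimate alters the stored curvature, which alters the distance traveled during the next run. The feedback is a parametric resonance (Arnold, 1989) in logarithmic time. It takes place where $\tilde V_q''=V_q''$, so smoothing does not cause it.

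\section{Online federated learning with differential privacy}

\noindent{\bf Definition 1} (Mironov, 2017). For $\alpha>1$ and random elements $O,O'$ with laws $P,P'$, the R\'enyi divergence is $\Ren_\alpha(O\|O')=(\alpha-1)^{-1}\log\E_P(dP/dP')^{\alpha-1}$.
\smallskip

If this is at most $\epsilon_0$ for all neighbors, the release is $(\epsilon_0+\log(1/\delta)/(\alpha-1),\delta)$-differentially private. We use three further standard facts (van Erven and Harremo\"es, 2014). R\'enyi divergence does not increase under measurable maps. For infinite sequences it is the limit of the divergences of the initial segments. Total variation distance is at most $(\Ren_2/2)^{1/2}$.

The upper bound applies to the general recursion \eqref{rec}. We assume the following for some $L,G\ge1$.

\smallskip
\textit{Condition 2}. All records have norm at most $L$. Also $|\phi|\le L$, $0\le h\le L$, and $\phi,h,r$ are $L$-Lipschitz.

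\textit{Condition 3}. For $b\ge2$, $a_{b-1}\le a_b\le\min(2a_{b-1},a_{b-1}+Ln)$ and $0<\tau_{b-1}\le L\tau_b$.

\textit{Condition 4}. $\E\exp\{\|r(\theta_b)\|^2/G^2\}\le e$ for every stream and every $b\ge0$.
\smallskip

OnWDP and the gradient version satisfy Conditions 2 and 3. Lemma 5 in the Appendix verifies Condition 4 for both.

\begin{theorem}
Assume Conditions 2--4. Let $0\le l<k\le l+m$ be integers with $nm\le La_{l+1}$. Define the release $O=(\theta_b:\ b\le l\text{ or }b\ge l+m)$ and
\[
\mu^2=\sum_{b=l+1}^{l+m}\frac1{m^2\tau_b^2}+\sum_{b>l}\frac1{a_b^2}\Big(1+\frac{n^2G^2}{\tau_b^2}\Big).
\]
There are $c,C$, depending only on $L$, such that all $k$-neighbors satisfy
\[
\Ren_\alpha(O\|O')\le C\alpha\mu^2\qquad\text{for }1<\alpha\le c/\mu .
\]
If $\|r\|\le G$ everywhere, the same bound holds for $1<\alpha\le ca_{l+1}$.
\end{theorem}

\rem{2} The first sum spreads the record's gradient over $m$ noise vectors, wherever the record lies in the window. The second includes the cost of all later uses of its Hessian. The proof uses an auxiliary shifted process, as do Bok et al.\ (2024). Absorbing a terminal shift into earlier noise is the idea behind the shift Harnack inequalities of Wang (2014) and Altschuler and Chewi (2024), where the shift is known at the start. Here it depends on the state at which the record will be evaluated, so it must be tracked along the path. It also leaves a permanent change in $A_b$.
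\medskip

For explicit budgets, define \emph{clipped OnWDP} by keeping $a_b=\rho+\lambda nb$ and letting $r(\theta)$ be the projection of $\lambda W\theta$ onto the centered ball of radius $G>C_2$. This does not change the zeros of the penalized score, because the average loss gradient has norm at most $C_2$.

\begin{corollary}
For clipped OnWDP, each of the following releases has R\'enyi divergence at most $C\alpha\{\tau^{-2}+(n\rho)^{-1}\}$, for every $k$, all $k$-neighbors and $1<\alpha\le c\rho$:
\begin{enumerate}
\item[(i)] the entire sequence $(\theta_b)_{b\ge1}$, when $\tau_b=\tau$;
\item[(ii)] any single iterate $\theta_B$, when $\tau_b^2=\tau^2\log^2(b+1)/b$.
\end{enumerate}
The constants depend only on $q,\varepsilon,C_2,\lambda,G$.
\end{corollary}

\rem{3} Part (i) applies to a client who sees every broadcast. Part (ii), like Theorem 3 below, applies to an observer who misses some iterates, such as a user of the published classifier. The schedule in (ii) does not depend on $B$, and its total variance up to time $B$ is $O(\tau^2\log^3B)$. We consider only Gaussian noise. With Laplace noise, a record can change the scale of an update through $A_b$. Laplace laws of different scales have an unbounded density ratio, so such an update is not purely differentially private.
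\medskip

We now answer the question in the title for the unclipped algorithm. Put $\kappa=\tau^{-2}+dn^{-2}$.

\begin{theorem}
Consider OnWDP with either choice of $W$.
\begin{enumerate}
\item[(i)] All $k$-neighbors satisfy
\[
\Ren_\alpha\{(\theta_b)_{b\ge k}\,\|\,(\theta_b')_{b\ge k}\}\le C\alpha\kappa/k\qquad\text{for }1<\alpha\le c(k/\kappa)^{1/2},
\]
where $c,C$ depend only on $q,\varepsilon,C_2,\lambda,\rho/n,\|\theta_0\|$.
\item[(ii)] Under Condition 1 there is $\lambda_0>0$, depending only on $q,n,\varepsilon$, such that for $0<\lambda<\lambda_0$ and $0\le\rho<\lambda_0$,
\[
\frac{c}{\sqrt k}\le\Ex(k,B)\le\frac{C}{\sqrt k}\qquad\text{for all }B\ge k\ge k_0 .
\]
Here $c,C,k_0$ may depend on the parameters of the algorithm, but not on $k$ or $B$.
\end{enumerate}
\end{theorem}

The last result isolates the role of the Hessian.

\begin{proposition}
For the gradient version, all $k\le B$ and all $k$-neighbors,
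$\Ren_\alpha(\theta_B\|\theta_B')\le C\alpha\kappa/B$ for $1<\alpha\le c(B/\kappa)^{1/2}$, with constants as in Theorem 3(i). In particular, $\max_{k\le B}\Ex(k,B)=O(B^{-1/2})$.
\end{proposition}

\rem{4} Take $W=I$ and $\rho=0$. The two algorithms then use the same strongly convex losses and the same noise, but for small $\lambda$ their exposures differ by a factor of order at least $(B/k)^{1/2}$. Note also that the upper bound in Theorem 3 releases every iterate from time $k$ onward, whereas the lower bound uses $\theta_B$ alone. Hiding the other later iterates gains at most a constant factor in the worst case. In the lower bound, perturbations of $(A_b\theta_b,A_b)$ grow like $b^\beta$ with $\beta>1/2$, so later noise never overtakes them. The threshold $1/2$ is the one known from urn models (Janson, 2004).

\section{Conclusion}

With small regularization, the worst-case privacy of a record in the noisy renewable classifier is governed by its arrival time. The number of later batches affects only the constant. The unperturbed Hessian can be reused forever at finite privacy cost, but it prevents the forgetting that strong convexity gives to gradient methods. Our lower bounds use drifting streams, which differential privacy must cover, and they do not describe typical stationary data. We have not optimized the constants or determined the largest $\lambda$ for which the lower bounds hold.

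\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altschuler, J. M. and S. Chewi (2024). Shifted composition II: shift Harnack inequalities and curvature upper bounds. arXiv:2401.00071.

Altschuler, J. M. and K. Talwar (2022). Privacy of noisy stochastic gradient descent: more iterations without more privacy loss. arXiv:2205.13710.

Annamalai, M. S. M. S. (2024). It's our loss: no privacy amplification for hidden state DP-SGD with non-convex loss. arXiv:2407.06496.

Arnold, V. I. (1989). \emph{Mathematical Methods of Classical Mechanics}, 2nd ed. Springer.

Avella-Medina, M., C. Bradshaw, and P.-L. Loh (2023). Differentially private inference via noisy optimization. \emph{Ann. Statist.} 51.

Bercu, B., A. Godichon, and B. Portier (2020). An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. \emph{SIAM J. Control Optim.} 58.

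Bok, J., W. Su, and J. M. Altschuler (2024). Shifted interpolation for differential privacy. arXiv:2403.00278.

Bousquet, O. and A. Elisseeff (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2.

Chaudhuri, K., C. Monteleoni, and A. D. Sarwate (2011). Differentially private empirical risk minimization. \emph{J. Mach. Learn. Res.} 12.

de Vilmarest, J. and O. Wintenberger (2021). Stochastic online optimization using Kalman recursion. \emph{J. Mach. Learn. Res.} 22.

Feldman, V., I. Mironov, K. Talwar, and A. Thakurta (2018). Privacy amplification by iteration. \emph{FOCS}.

Ganesh, A., M. Haghifam, T. Steinke, and A. Thakurta (2023). Faster differentially private convex optimization via second-order methods. \emph{NeurIPS}.

Guo, W., J. Xie, J. Lu, B. Jiang, H. Dai, and L. Kong (2025). Online federated learning framework for classification. arXiv:2503.15210.

Hardt, M., B. Recht, and Y. Singer (2016). Train faster, generalize better: stability of stochastic gradient descent. \emph{ICML}.

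Janson, S. (2004). Functional limit theorems for multitype branching processes and generalized P\'olya urns. \emph{Stochastic Process. Appl.} 110.

Kifer, D., A. Smith, and A. Thakurta (2012). Private convex empirical risk minimization and high-dimensional regression. \emph{COLT}.

Kong, W. and M. Ribero (2024). Privacy of the last iterate in cyclically-sampled DP-SGD on nonconvex composite losses. arXiv:2407.05237.

Luo, L. and P. X.-K. Song (2020). Renewable estimation and incremental inference in generalized linear models with streaming data sets. \emph{J. R. Stat. Soc. B} 82.

Marron, J. S., M. J. Todd, and J. Ahn (2007). Distance-weighted discrimination. \emph{J. Amer. Statist. Assoc.} 102.

Mironov, I. (2017). R\'enyi differential privacy. \emph{IEEE CSF}.

Robbins, H. and D. Siegmund (1971). A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}. Academic Press.

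Stewart, K. (2026). Shape of memory: a geometric analysis of machine unlearning in second-order optimizers. arXiv:2604.23046.

van Erven, T. and P. Harremo\"es (2014). R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inform. Theory} 60.

Wang, B. and H. Zou (2018). Another look at distance-weighted discrimination. \emph{J. R. Stat. Soc. B} 80.

Wang, F.-Y. (2014). Integration by parts formula and shift Harnack inequality for stochastic equations. \emph{Ann. Probab.} 42.

Watkins, A. and R. Arora (2026). Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716.

Ye, J. and R. Shokri (2022). Differentially private learning needs hidden state (or much faster convergence). arXiv:2203.05363.
\par}

\section*{Appendix}

Throughout, $\mathcal F_b=\sigma(\xi_1,\dots,\xi_b)$.

\pf{Theorem 1}

The construction is used again for Theorem 3, so for now we allow $\rho,\tau\ge0$.

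\emph{Reduction to the intercept.} Let all features be zero. Then $A_b$ is diagonal. Write $t_b$ for the intercept of $\theta_b$ and $n\gamma_b$ for the first diagonal entry of $A_b$, with $\gamma_0=\rho/n$. Put $\nu=q+1$, $w=-V_q'$, $\omega=\lambda W_{11}+\rho/n$, and
\[
\psi_\pi(t)=\pi w(t)-(1-\pi)w(-t)-\omega t,\qquad
\chi_\pi(t)=\lambda+\pi h(t)+(1-\pi)h(-t).
\]
If a fraction $\pi$ of the labels in batch $b$ is positive, \eqref{rec} becomes
\[
\gamma_b=\gamma_{b-1}+\chi_\pi(t_{b-1}),\qquad t_b=t_{b-1}+\{\psi_\pi(t_{b-1})+\zeta_b\}/\gamma_b,
\]
with independent $\zeta_b\sim\mathcal N(0,\tau^2/n^2)$. For $Z_b=(\gamma_bt_b,\gamma_b)^T$ this reads
\begin{equation}\label{Z}
Z_b=Z_{b-1}+F_\pi(t_{b-1})+(\zeta_b,0)^T,\qquad F_\pi(t)=\big(t\chi_\pi(t)+\psi_\pi(t),\ \chi_\pi(t)\big)^T .
\end{equation}
Let $t(Z)$ be the first coordinate of $Z$ divided by the second. We also regard $F_\pi$ as the function $F_\pi(t(Z))$, which is homogeneous of degree zero. For $t>u_0+\varepsilon$ it is smooth, since there
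\[
w(t)=(u_0/t)^\nu,\quad h(t)=\nu w(t)/t,\quad w(-t)=1,\quad h(-t)=0 .
\]

We use only the fractions $0$, $1$ and $\pi_*=1-1/n$. The function $\psi=\psi_{\pi_*}$ is Lipschitz and nonincreasing. When $\omega=0$, its zero is $u_0(n-1)^{1/\nu}$, which exceeds $u_0+\varepsilon$ by Condition 1. For small $\omega$ it has a unique zero $t_*$ near this value. Put $\chi_*=\chi_{\pi_*}(t_*)$. For small $\lambda$ and $\omega$,
\begin{equation}\label{gain}
-2\psi'(t_*)=2\{\pi_*h(t_*)+\omega\}>\pi_*h(t_*)+\lambda=\chi_* .
\end{equation}

\begin{lemma}
If every batch has fraction $\pi_*$, then $t_b\to t_*$ and $\gamma_b/b\to\chi_*$ almost surely, and $Z_b-b\chi_*(t_*,1)^T=O_p(\sqrt b)$.
\end{lemma}

\begin{proof}
Let $e_b=t_b-t_*$. The variable $\gamma_b$ is $\mathcal F_{b-1}$-measurable and $\lambda b\le\gamma_b\le Cb$. Hence
\[
\E(e_b^2\mid\mathcal F_{b-1})\le e_{b-1}^2+\Big\{\frac{2e_{b-1}\psi(t_{b-1})}{\gamma_b}+\frac{\psi(t_{b-1})^2}{\gamma_b^2}\Big\}+\frac C{b^2}.
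\]
The first term in braces is nonpositive and the second is at most $Ce_{b-1}^2/b^2$. The theorem of Robbins and Siegmund (1971) says that if nonnegative adapted variables satisfy $\E(V_b\mid\mathcal F_{b-1})\le(1+C/b^2)V_{b-1}+C/b^2-Y_{b-1}$, then $V_b$ converges and $\sum Y_b<\infty$ almost surely. So $e_b^2$ converges and $\sum|e_b\psi(t_b)|/b<\infty$. This forces $e_b\to0$, and then $\gamma_b/b\to\chi_*$.

By \eqref{gain}, we can fix $1<\varkappa<-2\psi'(t_*)/\chi_*$. For $J>\varkappa$, let $N$ be the first $b>J$ at which the expression in braces exceeds $-\varkappa e_{b-1}^2/b$. Then $\{N>b\}\in\mathcal F_{b-1}$, and $\Pr(N=\infty)\to1$ as $J\to\infty$. The numbers $x_b=\E(e_b^2\one\{N>b\})$ satisfy $x_b\le(1-\varkappa/b)x_{b-1}+C/b^2$ for $b>J$, so $x_b\le C_J/b$. Thus $e_b=O_p(b^{-1/2})$ and $\sum_{i<b}|e_i|=O_p(\sqrt b)$. Since $|\gamma_b-b\chi_*|\le\gamma_0+C\sum_{i<b}|e_i|$, the last claim follows.
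\end{proof}

\emph{A resonant cycle.} Consider the differential equation $\dot Z=F_\pi(Z)$, or equivalently $\dot\gamma=\chi_\pi(t)$ and $\dot t=\psi_\pi(t)/\gamma$. Fix $X>1$ and start at $(t^\circ,1)^T$, with $t^\circ$ near $t_*$. A \emph{cycle} uses $\pi=1$ until $t=Xt^\circ$, and then $\pi=0$ until $t=t^\circ$. For small $\omega$ it is well defined and ends at $\Lambda(t^\circ,1)^T$ for some $\Lambda>1$.

Let $S$ be the derivative of the endpoint with respect to the starting point, with both durations held fixed. By homogeneity, multiplying the starting point and the durations by a common factor gives a rescaled cycle with the same $S$. Put $v=F_1(t^\circ)-F_{\pi_*}(t^\circ)$, the effect of changing one negative label.

\begin{lemma}
Let $\mathcal J$ be $(0.7,0.8)$ or $(1,\infty)$. There is $X>1$ such that, for all small $\lambda,\omega$ and all $t^\circ$ near $t_*$, there is $\beta\in\mathcal J$ with
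\[
\|S^j\|\le C\Lambda^{\beta j}\quad(j\ge0),\qquad|\nabla t(t^\circ,1)\,S^jv|\ge c\Lambda^{\beta j}\quad(j\ge j_0).
\]
The constants $c,C,j_0$ are uniform, and $\beta$ stays in a compact subset of $\mathcal J$.
\end{lemma}

\begin{proof}
First take $\lambda=\omega=0$ and $t^\circ=t_*$, and use the coordinates $(\log t,\log\{\gamma w(t)\})$. During the ascent, $K=\gamma w(t)$ is constant and $t^{2\nu+1}$ increases at the constant rate $(2\nu+1)u_0^{2\nu}/K$. During the descent, $\gamma$ is constant and $t$ decreases at rate $1/\gamma$. Hence $\Lambda=X^\nu$. With $\varrho=X^{-2\nu-1}$, the derivatives of the two phases are
\[
S_+=\begin{pmatrix}\varrho&-\dfrac{1-\varrho}{2\nu+1}\\[1.5ex]0&1\end{pmatrix},\qquad
S_-=I+(X-1)\begin{pmatrix}1\\-\nu\end{pmatrix}\begin{pmatrix}\nu+1&1\end{pmatrix}.
\]
To obtain $S_-$, note that a perturbation $(x_1,x_2)$ at the top changes $\log\gamma$ by $x_2+\nu x_1$. It therefore changes the final $\log t$ by $Xx_1+(X-1)(x_2+\nu x_1)$.

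Multiplying $Z$ by $\Lambda$ translates these coordinates. So $S$ is conjugate, by the derivative of the coordinate map at $(t^\circ,1)$, to $\Lambda S_0$, where $S_0=S_-S_+$. Under this conjugation, $\nabla t$ is proportional to the first coordinate functional and $v$ is proportional to $v_0=(1+w(t^\circ),-\nu)^T$. Direct calculation gives
\[
\det S_0=\Lambda^{-2},\qquad
\operatorname{tr}S_0=1+X^{-2\nu}-\frac{\nu^2}{2\nu+1}(X-1)(1-\varrho).
\]
The function $\operatorname{tr}S_0+\Lambda^{-1/4}+\Lambda^{-7/4}$ equals $4$ at $X=1$ and tends to $-\infty$. At a zero of it, $S$ has eigenvalues $-\Lambda^{3/4}$ and $-\Lambda^{-3/4}$. For large $X$, the matrix $S_0$ has an eigenvalue below $-1$. For either $\mathcal J$, there is thus an open set of $X$ on which $S$ has a simple dominant eigenvalue $-\Lambda^\beta$ with $\beta\in\mathcal J$.

This eigenvalue has a nonzero coefficient in $\nabla t\,S^jv$ if neither $v_0$ nor $(0,1)^T$ is an eigenvector of $S_0$. As $X\to\infty$,
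\[
\frac{S_0}X\to\frac\nu{2\nu+1}\begin{pmatrix}1\\-\nu\end{pmatrix}\begin{pmatrix}0&1\end{pmatrix}.
\]
Both vectors have a nonzero second coordinate, and neither is parallel to $(1,-\nu)^T$. For each such vector $u$, the analytic function $X\mapsto\det(u,S_0u)$ is therefore not identically zero. Choose $X$ in the open set and outside the discrete zero sets of these two functions.

The switching levels are crossed transversally, so $S,\Lambda,v$ are continuous in $(\lambda,\omega,t^\circ)$. The simple eigenvalues and their projections are continuous too. The conclusions therefore persist, with uniform constants.
\end{proof}

\emph{The streams.} A reference path $\bar Z(s)$ solves the differential equation, equals $\bar\gamma(t^\circ,1)^T$ at time $T_0=k$, and then performs $j$ successive rescaled cycles. Here $\chi_*k/2\le\bar\gamma\le2\chi_*k$. Cycle $i$ ends at the point $\bar\gamma\Lambda^i(t^\circ,1)^T$ at a time $T_i\asymp k\Lambda^i$. We use the path on an interval $[b_0,B]$ in two ways.
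\begin{enumerate}
\item[(I)] Take $b_0=k$, $j\ge j_0$ and $B=\lfloor T_j\rfloor$.
\item[(II)] Given $B\ge k$, take $b_0=\lfloor k/2\rfloor$, $t^\circ=t_*$ and $\bar\gamma=\chi_*k$. Let $j$ be the largest index with $T_j\le B$ if that index is at least $j_0$, and let $j=0$ otherwise. Use $\pi_*$ on $[b_0,k]$ and on $[T_j,B]$. Then $\bar Z(s)=s\chi_*(t_*,1)^T$ on $[b_0,k]$, and $t(\bar Z(B))=t_*$.
\end{enumerate}
In both cases $B\asymp k\Lambda^j$, the second coordinate of $\bar Z(s)$ is of order $s$, and $t(\bar Z(s))\in[t^\circ,Xt^\circ]$.

Let $\Phi(s,s')$ be the transition matrix of the equation linearized along $\bar Z$. For large $k$,
\begin{equation}\label{Phi}
\|\Phi(s,s')\|\le C(s/s')^\beta\quad(s'\le s),\qquad
|\nabla t(\bar Z(B))\,\Phi(B,k)v|\ge c\,(B/k)^\beta/B .
\end{equation}
For complete cycles this is Lemma 2, since $\nabla t$ is homogeneous of degree $-1$. The remaining intervals have bounded time ratios, and the derivative of $F_\pi$ along the path is $O(1/s)$. This proves the first bound. In (I), rounding $T_j$ changes the second quantity by a relative error $O(1/B)$. In (II), the linearized perturbation $x$ of $t$ obeys $\dot x=\psi'(t_*)x/\gamma$ on $[T_j,B]$, so it is multiplied by a factor bounded below. When $j=0$, its initial value is $\{1+w(t_*)\}/(n\chi_*k)$. This proves the second bound.

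Let $D$ use $\pi_*$ for $b\le k$. For $k<b\le B$, let it use the fraction that the reference path uses just before time $b$. Obtain $D'$ by changing the negative label in batch $k$. Run both streams with the same noise, and put
\[
\delta_b=Z_b-\bar Z(b),\quad\delta_b'=Z_b'-\bar Z(b),\quad\delta_b^*=\max(\|\delta_b\|,\|\delta_b'\|),\quad\Xi_b=Z_b'-Z_b,
\]
and $Y_b=\sum_{i=b_0+1}^b\Phi(b,i)(\zeta_i,0)^T$. Note that $\Xi_k=F_1(t_{k-1})-F_{\pi_*}(t_{k-1})$.

\begin{lemma}
There is $\eta_0>0$ such that the following hold pathwise for large $k$.
\begin{enumerate}
\item[(a)] If $\delta_i^*\le\eta_0i$ for $b_0\le i<b$, where $b\le B$, then
\[
\delta_b^*\le\|Y_b\|+C(b/k)^\beta\Big\{1+\delta_{b_0}^*+\sum_{i=b_0}^{b-1}(k/i)^\beta(\delta_i^*/i)^2\Big\}.
\]
\item[(b)] If
\[
\eta:=\frac1k+\|\Xi_k-v\|+\max_{k\le b\le B}\frac{\delta_b^*}b+\sum_{b=k}^B\frac{\delta_b^*}{b^2}\le\eta_0,
\]
then $t_B'-t_B$ has a sign determined by the reference path, and $|t_B'-t_B|\ge c(B/k)^\beta/B$.
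\end{enumerate}
\end{lemma}

\begin{proof}
For small $\eta_0$, each $F_\pi$ is smooth within distance $\eta_0b$ of $\bar Z(b)$, with first derivative $O(1/b)$ and second derivative $O(1/b^2)$. The same holds for $t(Z)$. Let $J_b=1$ if $b=k$ or the reference path switches in $[b-1,b]$, and let $J_b=0$ otherwise. There are boundedly many such indices per cycle. For the fraction $\pi$ of batch $b$ in either stream,
\begin{align*}
\bar Z(b)-\bar Z(b-1)&=F_\pi(\bar Z(b-1))+O(1/b+J_b),\\
\Phi(b,b-1)&=I+\nabla F_\pi(\bar Z(b-1))+O(1/b^2+J_b/b).
\end{align*}
Taylor expansion of \eqref{Z} now gives
\[
\delta_b=\Phi(b,b-1)\delta_{b-1}+(\zeta_b,0)^T+O(\|\delta_{b-1}\|^2/b^2+1/b+J_b),
\]
and likewise for $\delta_b'$. Iterate, using \eqref{Phi} and $\sum_{i>b_0}(k/i)^\beta(1/i+J_i)\le C$. This proves (a).

For $b>k$ the noise cancels in $\Xi_b$. Thus $\Xi_b=\{\Phi(b,b-1)+E_b\}\Xi_{b-1}$, where
\[
\|E_b\|\le C\{(\delta_{b-1}^*+1)/b^2+J_b/b\},\qquad\sum_{b=k+1}^B\|E_b\|\le C\eta .
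\]
Apply the discrete Gronwall inequality to $\Xi_b=\Phi(b,k)\Xi_k+\sum_{i=k+1}^b\Phi(b,i)E_i\Xi_{i-1}$. It gives $\|\Xi_b\|\le C(b/k)^\beta$, and then $\Xi_B=\Phi(B,k)v+O\{\eta(B/k)^\beta\}$. Finally $t_B'-t_B=\{\nabla t(\bar Z(B))+O(\eta/B)\}\Xi_B$. Part (b) follows from \eqref{Phi} after decreasing $\eta_0$.
\end{proof}

\emph{Completion of the proof.} Let $\rho=\tau=0$, and use Lemma 2 with $\beta>1$. Use (I) with $t^\circ=t_k$ and $\bar\gamma=\gamma_k$. By Lemma 1 this is allowed for large $k$, and $\Xi_k-v\to0$. Also $\delta_k=0$ and $\delta_k^*\le C$.

For a small $\eta_1>0$, take the largest $j$ with $\Lambda^{(\beta-1)j}\le\eta_1k$. Then $j\ge j_0$ for large $k$, and $\vartheta=(B/k)^\beta/B\asymp\eta_1$, with constants free of $\eta_1$. Since $\beta>1$, both $\max_{k\le i\le B}(i/k)^\beta/i$ and $\sum_{i=k}^B(i/k)^\beta/i^2$ are at most $C\vartheta$.

If $\delta_i^*\le K(i/k)^\beta$ for $k\le i<b$, Lemma 3(a) gives $\delta_b^*\le C(1+K^2\vartheta)(b/k)^\beta$. Choose $K$ large and then $\eta_1$ small. By induction, $\delta_b^*\le K(b/k)^\beta$ up to time $B$, and $\eta\le CK\vartheta+o(1)\le\eta_0$. Lemma 3(b) yields $|t_B'-t_B|\ge c\eta_1$. Since $B\ge k$ and $k$ is arbitrarily large, the theorem follows. \qed

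\pf{Theorem 2}

We first bound the cost of changing the mean and the scale of one Gaussian step.

\begin{lemma}
Let $N\sim\mathcal N(0,I)$, $x\in\mathbb R^d$ and $u\ge0$. Let $E$ be a matrix with $\max(1,u)\|E\|\le1/6$, and put
$\ell=\frac12\{\|(I+E)N-x\|^2-\|N\|^2\}-\log\det(I+E)$.
Then
\[
\log\E e^{u\ell}\le5u(1+u)(\|x\|^2+\|E\|_F^2).
\]
\end{lemma}

\begin{proof}
Let $V=(I+E)^T(I+E)-I$ and $y=(I+E)^Tx$. Then $\max(1,u)\|V\|\le1/2$ and $\|V\|_F\le3\|E\|_F$. Gaussian integration gives
\[
2\log\E e^{u\ell}=-\log\det(I-uV)-u\log\det(I+V)+u\|x\|^2+u^2y^T(I-uV)^{-1}y .
\]
Apply $-\log(1-s)\le s+s^2$, valid for $|s|\le1/2$, to the eigenvalues. The linear terms cancel, so the determinants contribute at most $u(1+u)\|V\|_F^2$. The last term is at most $2u^2(7/6)^2\|x\|^2$.
\end{proof}

\emph{The shifted path.} Run \eqref{rec} on $D$. Let $z,z'$ be the differing records, and put
\[
\Gamma(\theta)=g_k'(\theta)-g_k(\theta)=\phi(z'^T\theta)z'-\phi(z^T\theta)z .
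\]
For $l<b\le l+m$ define
\[
c_b=\frac{b-l}m,\qquad\Gamma_b=\Gamma(\theta_{\min(b,k)-1}),\qquad s_b=(c_b-\one\{b\ge k\})A_b^{-1}\Gamma_b .
\]
Set $s_b=0$ for all other $b$, and let $\tilde\theta_b=\theta_b+s_b$. Then $\|s_b\|\le C/a_b$. Since $s_b$ is a function of $\theta_0,\dots,\theta_{b-1}$, the two paths generate the same filtration. Since $s_{l+m}=0$, they agree at all released times. It therefore suffices to bound the divergence of $(\tilde\theta_b)_{b\le B}$ from $(\theta_b')_{b\le B}$, uniformly in $B$.

Put $\tilde A_b=a_bI+\sum_{j\le b}H_j'(\tilde\theta_{j-1})$ and $\Delta_b=\tilde A_b-A_b$. Then $\Delta_b=0$ for $b\le l$, and in general
\begin{equation}\label{Delta}
\|\Delta_b\|_F\le2L^3+nL^4\sum_j\|s_j\|\le C(1+nm/a_{l+1})\le C .
\end{equation}
The noise that would make the algorithm on $D'$ follow the shifted path is
\[
\tilde\xi_b=-\tilde A_b(\tilde\theta_b-\tilde\theta_{b-1})-g_b'(\tilde\theta_{b-1})=(I+\Delta_bA_b^{-1})\xi_b-U_b,
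\]
where
\[
U_b=\tilde A_b(s_b-s_{b-1})+g_b'(\tilde\theta_{b-1})-g_b(\theta_{b-1})-\Delta_bA_b^{-1}g_b(\theta_{b-1}).
\]
Both $U_b$ and $\Delta_bA_b^{-1}$ are $\mathcal F_{b-1}$-measurable, and both vanish for $b\le l$.

\emph{The size of $U_b$.} For $b>l+m$, only the last term of $U_b$ remains. For $l<b\le l+m$, the definition of $s_b$ gives
\[
A_bs_b-A_{b-1}s_{b-1}+\one\{b=k\}\Gamma(\theta_{k-1})=\Gamma_b/m+c_{b-1}(\Gamma_b-\Gamma_{b-1}),
\]
where terms containing $s_l$ or $c_l$ are read as zero. Consequently
\begin{align*}
U_b={}&\Gamma_b/m+c_{b-1}(\Gamma_b-\Gamma_{b-1})-(A_b-A_{b-1})s_{b-1}\\
&+\{g_b'(\tilde\theta_{b-1})-g_b'(\theta_{b-1})\}+\Delta_b\{s_b-s_{b-1}-A_b^{-1}g_b(\theta_{b-1})\}.
\end{align*}
By Conditions 2 and 3 and \eqref{Delta}, the last three terms have norm at most $Cn(1+\|r(\theta_{b-1})\|)/a_b$.

The second term vanishes unless $l+2\le b\le k$. In that range,
\[
\|\Gamma_b-\Gamma_{b-1}\|\le L^2\{|z^T(\theta_{b-1}-\theta_{b-2})|+|z'^T(\theta_{b-1}-\theta_{b-2})|\}.
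\]
Let $N_b=a_bz^TA_b^{-1}\xi_b/(L\tau_b)$, and define $N_b'$ with $z'$ in place of $z$. Given $\mathcal F_{b-1}$, each is centered Gaussian with variance at most one. By \eqref{rec} and Condition 3,
\[
\|\Gamma_b-\Gamma_{b-1}\|\le\frac C{a_b}\big\{n(1+\|r(\theta_{b-2})\|)+\tau_b(|N_{b-1}|+|N_{b-1}'|)\big\}.
\]
Set $Q_b=\|U_b\|^2/\tau_b^2+\|\Delta_bA_b^{-1}\|_F^2$. Summing these estimates gives
\begin{equation}\label{Q}
\sum_{b\le B}Q_b\le C\mu^2+\sum_{b<B}p_b\frac{\|r(\theta_b)\|^2}{G^2}+C\sum_{b=l+1}^{k-1}\frac{N_b^2+N_b'^2}{a_b^2},
\end{equation}
with deterministic weights $p_b\ge0$ satisfying $\sum p_b\le C\mu^2$.

\emph{The likelihood ratio.} Evaluated on the shifted path, the log likelihood ratio of the two path laws is $\sum_{b\le B}\ell_b$, where
\[
\ell_b=\frac{\|\tilde\xi_b\|^2-\|\xi_b\|^2}{2\tau_b^2}-\log\det(I+\Delta_bA_b^{-1}).
\]
Since $\mu\ge1/a_{l+1}$, both ranges of $\alpha$ in the theorem imply $\alpha\le ca_{l+1}$. By \eqref{Delta}, Lemma 4 applies conditionally with $u=2(\alpha-1)$ if $c$ is small. Put $\sigma=20\alpha(\alpha-1)\ge5u(1+u)$. Then $\exp(u\sum\ell_b-\sigma\sum Q_b)$ has expectation at most one. The Cauchy--Schwarz inequality gives
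\begin{equation}\label{CS}
\E\exp\Big\{(\alpha-1)\sum\ell_b\Big\}\le\Big\{\E\exp\Big(\sigma\sum Q_b\Big)\Big\}^{1/2}.
\end{equation}

Use H\"older's inequality to separate the three random sums in \eqref{Q}, involving $r$, $N$ and $N'$. We have $\E(e^{xN_b^2}\mid\mathcal F_{b-1})\le e^{2x}$ for $0\le x\le1/4$, and $\sigma/a_b^2\le20c^2$ for $b>l$. So each Gaussian sum contributes at most $e^{C\sigma\mu^2}$.

If $\|r\|\le G$, the sum involving $r$ is at most $C\mu^2$. Otherwise, $\alpha\le c/\mu$ gives $3\sigma\sum p_b\le1$. H\"older's inequality and Condition 4 then give
\[
\E\exp\Big\{3\sigma\sum p_b\|r(\theta_b)\|^2/G^2\Big\}\le\exp\Big(3\sigma\sum p_b\Big).
\]
In either case the right side of \eqref{CS} is at most $e^{C\sigma\mu^2}$. Take logarithms and divide by $\alpha-1$. \qed

\pf{Corollary 1}

Conditions 2--4 hold with $\|r\|\le G$ and with some $L\ge1/\lambda$ that is free of $n,\rho,\tau,d$. Also
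\[
\sum_{b\ge1}a_b^{-2}\le\min\{(\lambda n\rho)^{-1},\,2(\lambda n)^{-2}\}.
\]
For (i), apply Theorem 2 with $l=k-1$ and $m=1$.

For (ii), we may assume $k\le B$. Take $l=\lfloor k/2\rfloor$ and $m=\lceil k/2\rceil$, so that $nm\le a_{l+1}/\lambda$. The first sum in $\mu^2$ is at most $k/(m\tau^2\log^22)\le C/\tau^2$. In the second sum,
\[
\sum_b\frac{n^2G^2}{a_b^2\tau_b^2}\le\frac{G^2}{\lambda^2\tau^2}\sum_b\frac1{b\log^2(b+1)}\le\frac C{\tau^2}.
\]
Theorem 2 gives the claim. \qed

\pf{Theorem 3}

\begin{lemma}
OnWDP and the gradient version satisfy Condition 4 with $G^2=C(1+d\tau^2/n^2)$, where $C$ depends only on $q,\varepsilon,C_2,\lambda,\rho/n,\|\theta_0\|$.
\end{lemma}

\begin{proof}
Let $P=\lambda W+\rho I/n$, $y_b=P^{1/2}\theta_b$ and $M=nA_b^{-1}$. We have $nP\preceq a_bI\preceq A_b\preceq Ca_bI$, so $MPM\preceq M$. Write $g_b(\theta_{b-1})=n(x+f)$, with $x=P\theta_{b-1}$ and $\|f\|\le C_2$. The conditional mean $\bar y_b=\E(y_b\mid\mathcal F_{b-1})$ satisfies
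\[
\|\bar y_b\|^2\le\|y_{b-1}\|^2-x^TMx+f^TMf\le\|y_{b-1}\|^2+\frac n{a_b}(C-c\|y_{b-1}\|^2).
\]
The last step uses that $y_{b-1}$ lies in the range of $P$. Since $n/a_b\le1/\lambda$, there is a constant $K\ge\|y_0\|$ with $\|\bar y_b\|\le\max(\|y_{b-1}\|,K)$.

Let $\Psi$ be the squared distance to the centered ball of radius $K$. Then $\Psi(y_b)\le\|x_b+y_b-\bar y_b\|^2$ for an $\mathcal F_{b-1}$-measurable $x_b$ with $\|x_b\|^2=\Psi(\bar y_b)\le\Psi(y_{b-1})$. The vector $y_b-\bar y_b$ is conditionally Gaussian, with covariance at most $\sigma_b^2I$, where $\sigma_b^2=C\tau^2/(nb)^2$.

Put $\sigma^2=\sum_b\sigma_b^2$ and $1/v_b=2(\sigma^2+\sum_{j\le b}\sigma_j^2)$. By convexity, we may enlarge the covariance to $\sigma_b^2I$. Gaussian integration then yields
\[
\E\{e^{v_b\Psi(y_b)}\mid\mathcal F_{b-1}\}\le(v_{b-1}/v_b)^{d/2}e^{v_{b-1}\Psi(y_{b-1})}.
\]
Hence $\E e^{\Psi(y_b)/(4\sigma^2)}\le2^{d/2}$, and Jensen's inequality gives $\E e^{\Psi(y_b)/(4d\sigma^2)}\le\sqrt2$. The lemma follows because $\|r(\theta_b)\|^2\le C\{K^2+\Psi(y_b)\}$.
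\end{proof}

\emph{Upper bounds.} Apply Theorem 2 with $l=\lfloor k/2\rfloor$ and $m=\lceil k/2\rceil$. By Lemma 5,
\[
\mu^2\le\frac2{k\tau^2}+\frac C{n^2k}\Big(1+\frac{n^2}{\tau^2}+d\Big)\le\frac{C\kappa}k .
\]
This proves (i). For large $k$ we may take $\alpha=2$, so the release $O=(\theta_b:b\le l\text{ or }b\ge k)$ satisfies
\begin{equation}\label{chi}
\chi^2(O'\|O)=e^{\Ren_2(O'\|O)}-1\le C/k .
\end{equation}
This implies the upper bound in (ii).

\emph{Lower bound.} Use Lemma 2 with $\beta\in(0.7,0.8)$ and construction (II), so that $b_0=l$. All estimates below are uniform in $B\ge k$. Define
\[
\Omega_1=\{\|\delta_l\|\le k^{0.55}\},\qquad
\Omega_2=\{\|Y_b\|\le k^{0.55}(b/k)^{0.8}\text{ for }l<b\le B\}.
\]
By Lemma 1, $\delta_l=\delta_l'=O_p(\sqrt k)$, so $\Pr(\Omega_1)\to1$. The vector $Y_b$ is centered Gaussian. Since $\beta>1/2$, \eqref{Phi} gives
\begin{equation}\label{varY}
\E\|Y_b\|^2\le C\sum_{i>l}(b/i)^{2\beta}\le Ck(b/k)^{2\beta}.
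\end{equation}
Therefore
\[
\Pr(\Omega_2^c)\le C\sum_{b>l}\exp\{-ck^{0.1}(b/k)^{1.6-2\beta}\}=o(1/k).
\]

On $\Omega=\Omega_1\cap\Omega_2$, we claim that $\delta_b^*\le k^{0.6}(b/k)^{0.8}$ for $l\le b\le B$, once $k$ is large. This holds at $b=l$. If it holds before time $b$, then $\delta_i^*/i\le Ck^{-0.4}$ for $l\le i<b$, and the sum in Lemma 3(a) is at most
\[
k^{-0.8}\sum_{i\ge l}(i/k)^{-0.4-\beta}\le Ck^{0.2}.
\]
Thus
\begin{equation}\label{dev}
\delta_b^*\le\|Y_b\|+C(b/k)^\beta(\|\delta_l\|+k^{0.2})\le Ck^{0.55}(b/k)^{0.8},
\end{equation}
which closes the induction. In particular $|t_{k-1}-t_*|\le Ck^{-0.4}$, and the quantity $\eta$ of Lemma 3(b) is $O(k^{-0.4})$ on $\Omega$.

Define
\[
U=\pm k^{-1/2}B(k/B)^\beta(t_B-t_*),
\]
with the sign from Lemma 3(b), and define $U'$ from $t_B'$ in the same way. On $\Omega$ we have $U'-U\ge ck^{-1/2}$ and $|t_B-t_*|\le C\delta_B^*/B$. By Lemma 1, \eqref{varY} and the first inequality in \eqref{dev}, there is a constant $K>1$ such that $\Pr(\Omega\cap\{|U|\le K-1\})\ge1/2$ for large $k$.

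Let $f(u)=\max\{-K,\min(u,K)\}$. Since $f$ is nondecreasing,
\[
\E[\{f(U')-f(U)\}\one_{\Omega_1}]\ge\frac c{2\sqrt k}-2K\Pr(\Omega_2^c).
\]
It remains to exclude cancellation from $\Omega_1^c$. This event is the same function of $\theta_1,\dots,\theta_l$ for both streams, so $f(U)\one_{\Omega_1^c}$ is a function of $O$. By the Cauchy--Schwarz inequality and \eqref{chi},
\[
\big|\E[\{f(U')-f(U)\}\one_{\Omega_1^c}]\big|\le K\{\Pr(\Omega_1^c)\,\chi^2(O'\|O)\}^{1/2}=o(k^{-1/2}).
\]
Hence $\E f(U')-\E f(U)\ge c/\sqrt k$ for large $k$. The left side is at most $2K\Ex(k,B)$, which proves (ii). \qed

\pf{Proposition 1}

For $k>B/2$, the proof of Theorem 3(i) applies unchanged. Suppose $k\le l=\lfloor B/2\rfloor$. Run the two streams with the same noise and set $s_b=\theta_b'-\theta_b$ for $b\le l$. Since $A_b=\lambda nbI$, the noise $\xi_b$ cancels, so $s_b$ is a function of $\theta_0,\dots,\theta_{b-1}$.

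We have $\|s_k\|\le2C_2/(\lambda nk)$. The function $g_b/n$ is the gradient of a $\lambda$-strongly convex function and is $\lambda K$-Lipschitz for a constant $K\ge1$. Hence $\theta\mapsto\theta-g_b(\theta)/(\lambda nb)$ has Lipschitz constant at most $1-1/b$ for $b\ge K$, and at most $K$ for smaller $b$. It follows that $\|s_l\|\le C/(nB)$.

For $l<b\le B$, put $s_b=s_l(B-b)/(B-l)$. The path $\tilde\theta_b=\theta_b+s_b$ ends at $\theta_B$. In the notation of the proof of Theorem 2, $\Delta_b=0$ for all $b$ and $U_b=0$ for $b\le l$. For $b>l$,
\[
\|U_b\|\le\lambda nB\|s_b-s_{b-1}\|+Cn\|s_{b-1}\|\le C/B .
\]
Each step is a Gaussian mean shift, so
\[
\E(e^{(\alpha-1)\ell_b}\mid\mathcal F_{b-1})=\exp\{\alpha(\alpha-1)\|U_b\|^2/(2\tau^2)\}.
\]
Iterating gives $\Ren_\alpha(\theta_B\|\theta_B')\le C\alpha/(B\tau^2)$. The bound on the exposure follows by taking $\alpha=2$ for large $B$. \qed

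\end{document}
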